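\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\ii}{\mathcal{I}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{cond}[theorem]{Condition}

\begin{document}

\title{Approximation by nonnegative moving averages:\\
absolute convergence, uniformly in the data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the multiplicative (EM) algorithm that fits a nonnegative moving average of order $q$ to input/output data in I-divergence. Finesso and Spreij showed that its iterates converge. We prove that they converge absolutely, and that in normalized coordinates the total length of the trajectory has a bound that depends only on $q$ and the initial point. From the uniform initial point the worst case length, over all data of all sizes, lies between $2^{q/16-7}$ and $2^{q/2+o(q)}$. The exponential growth is due to small coefficients of the limit. Without them the worst case length is of order $\sqrt q$, up to a factor $\log q$. The upper bounds rest on the fact that the known $1/t$ bound on the objective function can be nearly attained on only a bounded number of dyadic time scales.

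\smallskip\noindent
\textsl{AMS subject classification:} 62B10, 94A17, 93B30, 90C25, 65K05
\end{abstract}

\section{Introduction}

The subject of this paper is the algorithm with which Finesso and Spreij~\cite{fs2018} fit a nonnegative moving average of fixed order $q$ to $m$ input/output pairs, observed up to a time horizon $N$. Their main theorem, which builds on~\cite{fs2015}, says that the iterates converge to a minimizer of the I-divergence criterion. We show that the convergence is absolute, with a bound in which neither the data nor $m$ and $N$ appear. Rescale the iterates to probability vectors $x^t$ and start from the uniform vector. Then, for all data,
\[
\sum_{t=0}^\infty\|x^{t+1}-x^t\|_1\le 2^{q/2+o(q)}.
\]
The full result, Theorem~\ref{thm:main}, allows any positive initial point, does not require a unique minimizer, and is exponential only in the number of small coordinates of the limit. If no coordinate of the limit is below a fixed negative power of $q$, the bound becomes $O(\sqrt q\log q)$. We also show that exponential growth does occur, and that $\sqrt q$ cannot be lowered. No rate of convergence of the iterates holds uniformly in the data (Remark~\ref{rem:norate}), which is why we measure the length.

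The algorithm is an instance of the EM iteration of emission tomography and of log-optimal investment, and our results hold for that iteration in general. Its convergence theory goes back to~\cite{cover,ct,vsk}. Local convergence in norm is treated in~\cite{hf}, and estimates of order $o(1/t)$ for fixed data in~\cite{got}. The closest earlier result is due to Zhao~\cite{zhao}. He bounds the normalized error in the objective by $\log(q+1)/(t+1)$ for all data, and the distance to the set of minimizers by $O(t^{-1/2})$ with a constant that depends on the data. The inequalities behind these results give $\sum_t t\|x^{t+1}-x^t\|_1^2<\infty$, which does not imply finite length. We prove that the error in the objective exceeds $\delta/t$ for only $O(\log(1/\delta))$ of the times $t=1,2,4,\ldots$, again uniformly in the data.

Path lengths have been studied for Euclidean gradient methods. For convex functions of $n$ variables there is a bound $2^{O(n\log n)}$, and for convex quadratics the worst case is of order $\sqrt n$, see~\cite{mp,dddl,gbr}. These results rely on self-contraction in the Euclidean norm or on diagonalization. Our argument uses neither. It combines the lifting of~\cite{ct} with bases of nearly maximal volume, a classical device that appears in~\cite{ak} under the name of barycentric spanners. The lower bounds borrow three ideas: widely separated curvatures from~\cite{gbr}, zigzagging regularization paths from an example of Torralba (see~\cite{bp}), and the recursive doubling of the number of scales in a linear program from~\cite{abgj}.

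The paper is organized as follows. Section~\ref{sec:problem} states the problem and normalizes it. Section~\ref{sec:algorithm} recalls the algorithm and the inequalities that come from the lifting. Section~\ref{sec:length} contains the main theorem, and Section~\ref{sec:lower} the lower bounds.

\section{Problem statement and preliminary results}\label{sec:problem}

Let $N\ge q\ge1$ and put $n=q+1$. The inputs and outputs are nonnegative matrices $U=(U_{ij})$ and $Y=(Y_{ij})$, with $0\le i\le N$ and $1\le j\le m$. We set $U_{ij}=0$ for $i<0$. An impulse response $h=(h_0,\ldots,h_q)$ produces the outputs $(T(h)U)_{ij}=\sum_{k=0}^qh_kU_{i-k,j}$. For nonnegative arrays of equal size,
\[
\ii(A\|B)=\sum_\alpha\Big(A_\alpha\log\frac{A_\alpha}{B_\alpha}-A_\alpha+B_\alpha\Big)
\]
is the I-divergence, with the usual conventions at zero. Probability vectors satisfy Pinsker's inequality $\|x-y\|_1^2\le2\,\ii(x\|y)$.

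\begin{problem}\label{problem}
Minimize $F(h)=\ii(Y\|T(h)U)$ over $h\in\rr^n_+$.
\end{problem}

The following condition is assumed throughout.

\begin{cond}\label{cond}
For each $(i,j)$ with $Y_{ij}>0$ there is a $k\in\{0,\ldots,q\}$ with $U_{i-k,j}>0$. For each $k\in\{0,\ldots,q\}$ there is a pair $(i,j)$ with $Y_{ij}U_{i-k,j}>0$.
\end{cond}

The first half says that $F$ is finite somewhere. The second half excludes coefficients that play no part in fitting the positive outputs. It follows from the condition used in~\cite{fs2018} to obtain strict convexity, but it does not imply that the minimizer is unique.

Introduce the coordinates
\[
x_k=\frac{c_kh_k}{S},\qquad\text{where}\quad c_k=\sum_{l=0}^{N-k}\sum_{j=1}^mU_{lj},\quad S=\sum_{ij}Y_{ij}.
\]
Thus $x_k$ is the share of the total output that is attributed to lag $k$. Minimization along rays shows that the solutions of Problem~\ref{problem} lie in the simplex $\Delta=\{x\in\rr^n_+:\sum_kx_k=1\}$. To each pair $(i,j)$ with $Y_{ij}>0$ attach the weight $Y_{ij}/S$ and the vector $(U_{i-k,j}/c_k)_k$. Enumerate these pairs by a single index $i$, and call the weights $p_i$ and the vectors $a_i=(a_{ik})_k$. On $\Delta$ the function $F/S$ equals, up to an additive constant,
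\[
f(x)=-\sum_ip_i\log(a_i\cdot x).
\]
This function is lower semicontinuous, so it has a minimizer $x^*\in\Delta$. By strict concavity of the logarithm the numbers $a_i\cdot x^*$ are the same for all minimizers. Rescaling an $a_i$ only adds a constant to $f$, and so we may assume that $a_i\cdot x^*=1$ for all $i$. Then $f(x)=(F(h)-\min F)/S$ on $\Delta$.

\begin{lemma}\label{lemma:rep}
Let $g_k=1-\sum_ip_ia_{ik}$ and $\phi(u)=u-1-\log u$. Then $g_k\ge0$, and $g_kx_k^*=0$ for every minimizer $x^*$. For $z\in\Delta$,
\begin{equation}\label{eq:rep}
\sum_ip_i(a_i\cdot z-1)+g\cdot z=0,\qquad f(z)=\sum_ip_i\phi(a_i\cdot z)+g\cdot z.
\end{equation}
\end{lemma}

\begin{proof}
The statements on $g$ are the Kuhn--Tucker conditions, in which the multiplier of $\sum_kx_k=1$ equals one because $x\cdot\nabla f(x)=-1$. The first identity follows from the definition of $g$, and the second from the first.
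\end{proof}

\section{The algorithm}\label{sec:algorithm}

The algorithm of~\cite{fs2018} is the following.

\begin{algorithm}\label{algorithm}
Choose $h^0$ with strictly positive components, and for $t\ge0$ put
\[
h_k^{t+1}=\frac{h_k^t}{c_k}\sum_{ij}\frac{Y_{ij}U_{i-k,j}}{(T(h^t)U)_{ij}},
\qquad\text{equivalently}\qquad
x_k^{t+1}=\sum_ip_i\frac{a_{ik}x_k^t}{a_i\cdot x^t}.
\]
\end{algorithm}

Since $h^1$ does not depend on the scale of $h^0$, we take $x^0\in\Delta$. All $x^t$ are then strictly positive points of $\Delta$. The \emph{uniform start} is $x_k^0=1/n$, that is, $h^0_k=S/(nc_k)$. We write
\[
f_t=f(x^t),\qquad \bar x_k^t=\sup_{s\ge t}x_k^s,\qquad\Lambda=1+\log\frac1{\min_kx_k^0}.
\]
The quantity to be bounded is the length
\[
L=\sum_{t=0}^\infty\|x^{t+1}-x^t\|_1=\frac1S\sum_{t=0}^\infty\sum_{k=0}^qc_k|h_k^{t+1}-h_k^t|.
\]

We use the lifting of~\cite{ct} in the following form. A nonnegative matrix $Q=(Q_{ik})$ is \emph{admissible} if its row sums are the $p_i$ and $Q_{ik}=0$ whenever $a_{ik}=0$. For admissible $Q$ and $z\in\Delta$ with $f(z)<\infty$, let
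\[
J(Q,z)=\sum_{ik}Q_{ik}\log\frac{Q_{ik}}{p_ia_{ik}z_k},\qquad P(z)_{ik}=\frac{p_ia_{ik}z_k}{a_i\cdot z}.
\]
The matrix $P(z)$ is admissible, and $x^{t+1}$ is the vector of column sums of $P(x^t)$. The next lemma collects consequences of the standard Pythagorean identities. Parts (a) and (b) are known~\cite{cover,ct,zhao}.

\begin{lemma}\label{lemma:basic}
The iterates have the following properties.
\begin{itemize}
\item[(a)] $\ii(x^{t+1}\|x^t)\le f_t-f_{t+1}$.
\item[(b)] $\sum_tf_t\le\Lambda$, hence $f_t\le\Lambda/(t+1)$, and $x^t$ converges to a minimizer $x^\infty$.
\item[(c)] $\bar x_k^t\log(1/x_k^t)\le\Lambda$ for all $k$ and $t$.
\item[(d)] If $Q$ is admissible with column sums $\zeta$, and $z\in\Delta$ is strictly positive, then for all integers $t,r\ge0$
\[
\ii(\zeta\|z)\le J(Q,z),\qquad f_{t+r}\le J(Q,z)+\frac{\ii(\zeta\|x^t)}{r+1}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Direct substitution gives
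\begin{equation}\label{eq:pyth}
J(Q,z)=J(Q,\zeta)+\ii(\zeta\|z)=f(z)+\ii(Q\|P(z)).
\end{equation}
In particular $J(Q,\zeta)\ge f(\zeta)\ge0$. The choice $z=x^t$, $Q=P(x^t)$ proves (a). By the log-sum inequality $\ii(Q\|P(x^t))\ge\ii(\zeta\|x^{t+1})$, so for every admissible $Q$
\begin{equation}\label{eq:step}
f_t\le J(Q,\zeta)+\ii(\zeta\|x^t)-\ii(\zeta\|x^{t+1}).
\end{equation}
Part (d) follows from \eqref{eq:pyth}, by summing \eqref{eq:step} and using that $f_t$ is nonincreasing.

For a minimizer $x^*$ and $Q=P(x^*)$ we have $\zeta=x^*$ and $J(Q,\zeta)=0$. Hence $\sum_tf_t\le\ii(x^*\|x^0)\le\Lambda$, and $\ii(x^*\|x^t)$ is nonincreasing. Every limit point of $(x^t)$ is therefore a minimizer. Taking it for $x^*$ shows that it is the limit, which proves (b).

Finally let $Q=P(x^{s-1})$. Then $\zeta=x^s$ and $J(Q,\zeta)\le f_{s-1}\le f_t$ for $t<s$. By \eqref{eq:step}, $\ii(x^s\|x^t)\le\ii(x^s\|x^0)$ for $t\le s$. This reads
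\[
\sum_kx_k^s\log(1/x_k^t)\le\sum_kx_k^s\log(1/x_k^0)\le\Lambda,
\]
and (c) follows.
\end{proof}

\section{Absolute convergence}\label{sec:length}

Fix a threshold $\xi\in(0,1]$ and put
\[
Z=\{k:x_k^\infty<\xi\},\qquad\nu=|Z|,\qquad H=n\Lambda/\xi.
\]
Note that $H\ge e$. The letter $C$ denotes absolute constants, and $\kappa_\nu$ denotes quantities of the form
\[
\kappa_\nu=2^\nu(\nu+2)^{C(1+\sqrt\nu)}=2^{\nu+o(\nu)}.
\]
The value of $C$ may change between occurrences. The convolution structure is not used in this section.

\subsection{A contraction property}

Suppose that $x^t$ is close to an affine combination of much later iterates. That combination fits the data much better than $x^t$ does, which suggests that $f$ is about to decrease quickly. The difficulty is that the combination may leave the simplex, and that closeness in norm does not imply closeness in divergence. We deal with this by comparing only times at which the small coordinates are in the same state.

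Let
\begin{equation}\label{eq:eps}
0<\eps\le\frac{\xi}{10^4n^2\Lambda},
\end{equation}
so that also $\eps\log(1/\eps)\le10^{-3}$. The \emph{level} of $k\in Z$ at time $t$ is
\[
\min\Big\{13,\Big\lfloor\frac{\log(\bar x_k^t/x_k^t)}{\log(1/\eps)}\Big\rfloor\Big\}.
\]
The vector of the levels of all $k\in Z$ is the \emph{$\eps$-profile} of $t$.

\begin{lemma}\label{lemma:key}
Let $t\ge\eps^{-29}$ and $tf_t\ge\eps$. Let $s_1,\ldots,s_r\ge\eps^{-9}t$, with $r\le n$, be times with the same $\eps$-profile as $t$. Assume that $y=\sum_l\theta_lx^{s_l}$ satisfies
\[
\sum_l\theta_l=1,\qquad\sum_l|\theta_l|\le\eps^{-1},\qquad\|y-x^t\|_1\le\eps^{12}.
\]
Then $f_{t+\lfloor\eps^5t\rfloor}\le(1-\eps^3/4)f_t$.
\end{lemma}

\begin{proof}
We construct $z$ and $Q$ for Lemma~\ref{lemma:basic}(d). Put $s=\min_ls_l$, $\lambda=\eps^3$ and $\gamma=\eps^{11}$. For each $k$ choose a point of the compact set $\{x^{s-1},x^s,\ldots\}\cup\{x^\infty\}$ with largest $k$-th coordinate, and let $\mu$ be the mean of these $n$ points. Then $\bar x_k^{s-1}/n\le\mu_k\le\bar x_k^t$. Define
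\[
v=(1-\gamma)y+\gamma\mu,\qquad z=(1-\lambda)x^t+\lambda v.
\]

\emph{Step 1: $z$ belongs to $\Delta$.} Its coordinates add up to one, and we claim that
\begin{equation}\label{eq:pos}
z_k\ge\tfrac12\lambda\gamma\mu_k\ge\eps^{15}x_k^{s-1}>0.
\end{equation}
Only the first inequality needs proof. If $k\notin Z$, then $\mu_k\ge\xi/n$, so $y_k\ge-\eps^{12}\ge-\gamma\mu_k/2$. If $k$ has level $13$, then
\begin{equation}\label{eq:dormant}
|y_k|\le\eps^{12}\bar x_k^s\le\gamma\mu_k/2.
\end{equation}
In both cases $v_k\ge\gamma\mu_k/2$. If $k$ has level $d<13$, then $x_k^{s_l}\le\eps^d\bar x_k^t\le x_k^t/\eps$ for all $l$. Hence $\lambda|y_k|\le\eps x_k^t\le(1-\lambda)x_k^t$, and $z_k\ge\lambda\gamma\mu_k$.

\emph{Step 2: construction of $Q$.} Let $\psi(w)=\min\{w^2,|w|\}$. We use the elementary inequalities
\[
\psi(u-1)\le4\phi(u)\quad(u>0),\qquad\phi(u)\le\psi(u-1)\quad(u\ge\tfrac12).
\]
The vector $v$ is an affine combination of at most $2n$ points $v^l\in\Delta$ with $f(v^l)\le f_{s-1}$, and the absolute values of the coefficients add up to at most $1/\eps$. Therefore
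\[
\psi(a_i\cdot v-1)\le\eps^{-2}\sum_l\psi(a_i\cdot v^l-1),\qquad|g\cdot v|\le\eps^{-1}\sum_lg\cdot v^l.
\]
With \eqref{eq:rep} this gives
\begin{equation}\label{eq:flat}
\sum_ip_i\psi(a_i\cdot v-1)+|g\cdot v|\le8n\eps^{-2}f_{s-1}\le\eps^{-3}f_{s-1}.
\end{equation}
Let $B=\{i:a_i\cdot v<\frac12\}$. By \eqref{eq:flat}, $\sum_{i\in B}p_i\le4\eps^{-3}f_{s-1}$. Let $Q$ be the admissible matrix whose $i$-th row is that of $P(z)$ for $i\notin B$, and that of $P(x^{s-1})$ for $i\in B$.

\emph{Step 3: a bound on $J(Q,z)$.} Adding the first identity of \eqref{eq:rep} to the definition of $J$, we find
\begin{align*}
J(Q,z)={}&g\cdot z+\sum_{i\notin B}p_i\phi(a_i\cdot z)\\
&+\sum_{i\in B}p_i\Big[a_i\cdot z-1-\log(a_i\cdot x^{s-1})+\sum_k\frac{Q_{ik}}{p_i}\log\frac{x_k^{s-1}}{z_k}\Big].
\end{align*}
Here $g\cdot z\le(1-\lambda)g\cdot x^t+|g\cdot v|$. For $i\notin B$, convexity gives
\[
\phi(a_i\cdot z)\le(1-\lambda)\phi(a_i\cdot x^t)+\psi(a_i\cdot v-1).
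\]
For $i\in B$ we have $a_i\cdot z\le(1-\lambda)a_i\cdot x^t+\lambda/2$. The tangent to $\phi$ at $2/\lambda$ gives $\phi(u)\ge(1-\lambda/2)u-\log(2/\lambda)$, and so
\[
(1-\lambda)u\le(1-\lambda/2)\phi(u)+\log(2/\lambda)\qquad(u>0).
\]
Using also \eqref{eq:pos} and $-1-\log u\le\phi(u)$, we see that the square bracket is at most
\[
(1-\lambda/2)\phi(a_i\cdot x^t)+\phi(a_i\cdot x^{s-1})+19\log(1/\eps).
\]
Collecting terms, by \eqref{eq:rep} and \eqref{eq:flat},
\[
J(Q,z)-(1-\lambda/2)f_t\le\big(\eps^{-3}+1+76\eps^{-3}\log(1/\eps)\big)f_{s-1}\le\eps^{-4}f_{s-1}.
\]
Since $f_{s-1}\le\Lambda/s\le\Lambda\eps^9/t\le\Lambda\eps^8f_t$, we conclude that
\begin{equation}\label{eq:J}
J(Q,z)\le(1-3\lambda/8)f_t.
\end{equation}

\emph{Step 4: a bound on $\ii(\zeta\|x^t)$.} Let $\zeta$ be the vector of column sums of $Q$. By Lemma~\ref{lemma:basic} and \eqref{eq:J}, $\ii(\zeta\|z)\le f_t\le\Lambda\eps^{29}$, so $\|\zeta-z\|_1\le\eps^{14}$. Moreover $\|z-x^t\|_1\le\lambda(\eps^{12}+2\gamma)$. Hence
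\begin{equation}\label{eq:close}
\|\zeta-x^t\|_1\le4\eps^{14}.
\end{equation}
For $i\notin B$ we have $a_i\cdot z\ge\lambda/2$. As $\sum_ip_ia_{ik}\le1$, and the column sums of $P(x^{s-1})$ form $x^s$, it follows that
\[
\zeta_k\le2z_k/\lambda+x_k^s.
\]
If $k$ has level $13$, then $z_k\le2\eps^{13}\bar x_k^t$ by \eqref{eq:dormant}, and $x_k^s\le\eps^{13}\bar x_k^t$. Thus $\zeta_k\le5\eps^{10}\bar x_k^t$, and Lemma~\ref{lemma:basic}(c) yields
\[
\zeta_k\log(\zeta_k/x_k^t)\le\zeta_k\log(1/x_k^t)\le5\eps^{10}\Lambda.
\]
If $k$ has a smaller level, then $z_k\le2\bar x_k^t$, so $\zeta_k\le5\eps^{-3}\bar x_k^t\le5\eps^{-16}x_k^t$. If $k\notin Z$, then $\log(1/x_k^t)\le\Lambda/\xi$ by Lemma~\ref{lemma:basic}(c). In both of these cases
\[
\zeta_k\log(\zeta_k/x_k^t)\le|\zeta_k-x_k^t|\big(1+\log^+(\zeta_k/x_k^t)\big)\le|\zeta_k-x_k^t|/\eps.
\]
Summing over $k$ and using \eqref{eq:close}, we get $\ii(\zeta\|x^t)\le5n\Lambda\eps^{10}+4\eps^{13}\le\eps^9/8$.

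Now Lemma~\ref{lemma:basic}(d), \eqref{eq:J} and $tf_t\ge\eps$ give
\[
f_{t+\lfloor\eps^5t\rfloor}\le(1-3\lambda/8)f_t+\frac{\eps^4}{8t}\le(1-\lambda/4)f_t.\qedhere
\]
\end{proof}

\subsection{The number of slow time scales}

Put $e_j=2^jf_{2^j}$ for $j\ge0$. The $1/t$ bound of Lemma~\ref{lemma:basic}(b) says that $e_j\le\Lambda$. The next result shows that the $e_j$, once sorted, decay geometrically.

\begin{proposition}\label{prop:count}
For every $\delta\in(0,1]$, the number of indices $j$ with $e_j>\delta$ is at most $\kappa_\nu\,n\log(H/\delta)$.
\end{proposition}

\begin{proof}
We first divide the times into a small number of types. Put
\[
b=1+\lfloor\sqrt\nu\rfloor,\qquad R=b\,2^\nu(1+12\nu)^{\sqrt\nu},\qquad\eps_0=\frac{\delta\xi}{10^4n^2\Lambda R},
\]
and $\eps_l=\eps_0^{13^l}$ for $0\le l<b$. All $\eps_l$ satisfy \eqref{eq:eps}. The level of $k\in Z$ with respect to $\eps_l$ lies in $\{1,\ldots,12\}$ exactly when
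\[
13^l\le\frac{\log(\bar x_k^t/x_k^t)}{\log(1/\eps_0)}<13^{l+1}.
\]
For given $k$ and $t$ this holds for at most one $l$. So for each $t$ there is a least $l$ such that the $\eps_l$-profile of $t$ has at most $\sqrt\nu$ entries in $\{1,\ldots,12\}$. The \emph{type} of $t$ is the pair formed by this $l$ and this profile. Such a profile arises from a vector in $\{0,13\}^Z$ by overwriting at most $\sqrt\nu$ entries, so there are at most $R$ types.

Fix a type and write $\eps$ for its $\eps_l$. Let $A_j$ consist of all $x^s$ with $s\ge2^j$ of this type, together with the $n$ coordinate unit vectors multiplied by $\eps^{13}$. Let $V_j$ be the supremum of $|\det|$ over all $n$-tuples from $A_j$. Then $V_j$ is nonincreasing, and $\eps^{13n}\le V_j\le1$ by Hadamard's inequality. Put $d=1+\lceil9\log_2(1/\eps)\rceil$, and call $j$ \emph{exceptional} for the type if
\[
2^j<\eps^{-29}\qquad\text{or}\qquad V_j>\eps^{-1/2}V_{j+d}.
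\]
Since $\sum_j\log(V_j/V_{j+d})\le13nd\log(1/\eps)$, the second alternative occurs at most $26nd$ times. The number of $j$ that are exceptional for some type is therefore at most
\[
CRn\,13^b\log(1/\eps_0)\le\kappa_\nu\,n\log(H/\delta).
\]
It suffices to prove that $e_{j+1}\le\delta$ for all other $j$.

Suppose that $j$ is exceptional for no type and that $e_{j+1}>\delta$. Fix a type again, and let $t\in[2^j,2^{j+1}]$ be of this type. Then $t\ge\eps^{-29}$ and $tf_t\ge\delta/2\ge\eps$. Choose a basis in $A_{j+d}$ with $|\det|\ge V_{j+d}/2$. By Cramer's rule the coordinates of $x^t$ in this basis are at most $2\eps^{-1/2}$ in absolute value. Their absolute values thus add up to at most $1/(4\eps)$. Hence
\[
x^t=\sum_{l=1}^r\theta'_lx^{s_l}+w,\qquad\sum_l|\theta_l'|\le\frac1{4\eps},\qquad\|w\|_1\le\frac{\eps^{12}}4,
\]
where $r\le n$ and the $s_l\ge2^{j+d}\ge\eps^{-9}t$ have the type of $t$. The sum $\sigma=\sum_l\theta_l'$ satisfies $|\sigma-1|\le\eps^{12}/4$. So the coefficients $\theta_l=\theta'_l/\sigma$ meet the conditions of Lemma~\ref{lemma:key}, and $f_{t+\lfloor\eps^5t\rfloor}\le(1-\eps^3/4)f_t$.

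Cover the times of this type in $[2^j,2^{j+1}]$ by intervals $[t,t+\lfloor\eps^5t\rfloor]$, always taking for $t$ the first such time that is not yet covered. On $[2^j,2^{j+1}]$ the value $f_t$ decreases by a factor of at most $2\Lambda/\delta\le1/\eps$. Hence there are at most $1+4\eps^{-3}\log(1/\eps)$ intervals, and each contains at most $3\eps^52^j$ integers. The type therefore accounts for at most
\[
15\eps^2\log(1/\eps)\,2^j\le\eps_02^j
\]
of the times in $[2^j,2^{j+1}]$. But every time has a type and $R\eps_0<1$, a contradiction.
\end{proof}

\begin{remark}
Let $\omega=1/(2\kappa_\nu n)$, with the $\kappa_\nu$ of the proposition, and let $r\ge\omega^{-1}\log H$ be an integer. The choice $\delta=He^{-\omega r}$ shows that $f_t\le Ht^{-1-\omega}$ for at least half of the times $t=1,2,4,\ldots,2^{r-1}$. One may always take $\xi=1$ and replace $\nu$ by $n$. Then $H$ and $\omega$ do not depend on the data.
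\end{remark}

\subsection{The length of the trajectory}

We can now prove the main result. By the $j$-th \emph{block} we mean the steps from $x^t$ to $x^{t+1}$ with $2^j\le t<2^{j+1}$.

\begin{theorem}\label{thm:main}
Let Condition~\ref{cond} hold, with $m$ and $N\ge q$ arbitrary, and run Algorithm~\ref{algorithm} from any strictly positive point. Let $\xi\in(0,1]$, and let $\nu$ be the number of coordinates of $x^\infty$ that are smaller than $\xi$. Then the iterates converge absolutely to a solution of Problem~\ref{problem}, and
\begin{equation}\label{eq:main}
\sum_{t=0}^\infty\|x^{t+1}-x^t\|_1\le\sqrt{\kappa_\nu\,n\Lambda\log\frac{n\Lambda}{\xi}}.
\end{equation}
Moreover, for every $\eta\in(0,1]$ there is a set of at most $\kappa_\nu\,n\log(n\Lambda/(\xi\eta))$ blocks such that all other blocks together have length at most $\eta$.
\end{theorem}

\begin{proof}
Let $\ell_j$ be the length of the $j$-th block. The inequalities of Cauchy--Schwarz and Pinsker, together with Lemma~\ref{lemma:basic}(a), give
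\[
\ell_j^2\le2^{j+1}(f_{2^j}-f_{2^{j+1}})\le2e_j.
\]
As $f_t$ is nonincreasing, $\sum_je_j\le2\sum_tf_t\le2\Lambda$. Hence $\sum_j\ell_j^2\le4\Lambda$.

Write the bound of Proposition~\ref{prop:count} as $W\log(H/\delta)$. Grouping the indices $j$ according to $4^{-r-1}\delta<e_j\le4^{-r}\delta$, we obtain
\[
\sum_{j:\,e_j\le\delta}\ell_j\le\sqrt{2\delta}\,W\sum_{r\ge0}2^{-r}\log\frac{4^{r+1}H}\delta\le C_1W(H\delta)^{1/4}
\]
with an absolute constant $C_1\ge1$. For $\delta=H^{-1}(\eta/(C_1W))^4$ the right hand side equals $\eta$. The number of blocks with $e_j>\delta$ is then at most
\[
CW\log(WH/\eta)\le\kappa_\nu\,n\log(H/\eta),
\]
which is the second assertion. Now take $\eta=1$ and apply the Cauchy--Schwarz inequality to these blocks. The step from $x^0$ to $x^1$ has length at most $2$, so $L\le3+(4\Lambda\kappa_\nu n\log H)^{1/2}$. This is \eqref{eq:main} after enlarging $\kappa_\nu$.
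\end{proof}

For the uniform start $\Lambda=1+\log n$. The choices $\xi=1$ and $\xi=n^{-A}$ then give the following.

\begin{corollary}\label{cor}
From the uniform start, $L\le2^{q/2+C\sqrt n\log n}$ for all data. If, for some $A\ge1$, at most $A$ coordinates of $x^\infty$ are smaller than $n^{-A}$, then $L\le C_A\sqrt n\log n$, where $C_A$ depends only on $A$.
\end{corollary}

\section{Lower bounds}\label{sec:lower}

In this section the algorithm is always run from the uniform start, and the normalization $a_i\cdot x^*=1$ is not imposed. We write $E(x)=\sum_kx_k\log x_k$ and $\one=(1,\ldots,1)$. Logarithms of vectors are taken componentwise.

\subsection{Reduction to a flow}

Given $w,b_1,\ldots,b_d\in\rr^n$, let $G(x)=w\cdot x+\frac12\sum_l(b_l\cdot x)^2$. Let $X(\tau)\in\Delta$ solve
\[
\dot X_k=-X_k\big(\partial_kG(X)-X\cdot\nabla G(X)\big),\qquad X(0)=\one/n.
\]
Along this flow $G$ is nonincreasing. For $z\in\Delta$, convexity gives
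\[
\frac{d}{d\tau}\ii(z\|X)=\nabla G(X)\cdot(z-X)\le G(z)-G(X).
\]
Integrating this inequality and the equation for $\log X$, we obtain for $\tau>0$
\begin{gather}
G(X(\tau))\le G(z)+\frac{\log n}\tau,\label{eq:flow1}\\
\log X(\tau)+\tau w+\sum_lb_l\int_0^\tau b_l\cdot X(u)\,du\in\rr\one.\label{eq:flow2}
\end{gather}

\begin{lemma}\label{lemma:sim}
Let $0\le\tau_1<\cdots<\tau_r$ and $\eps>0$. There are strictly positive data $U,Y$ with $N=q$ such that the iterates pass within $\eps$ of $X(\tau_1),\ldots,X(\tau_r)$, in this order. Suppose in addition that $w=0$ and that the equations $b_l\cdot x=0$, $l\le d$, have exactly one solution $x^*$ in $\Delta$, which is strictly positive. Then one can also arrange that $\|x^\infty-x^*\|_1<\eps$.
\end{lemma}

\begin{proof}
For small $\eta>0$ take as vectors $a_i$ the vector $\one-\eta w$, with weight $1/(d+1)$, and the $2d$ vectors $\one\pm\sqrt\eta\,b_l$, with weights $1/(2d+2)$. Since
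\[
\frac12\sum_\pm\frac{1\pm\sqrt\eta\,b_{lk}}{1\pm\sqrt\eta\,b_l\cdot x}=\frac{1-\eta b_{lk}(b_l\cdot x)}{1-\eta(b_l\cdot x)^2},
\]
the iteration is, uniformly on $\Delta$,
\[
x_k\mapsto x_k-\frac\eta{d+1}\,x_k\big(\partial_kG(x)-x\cdot\nabla G(x)\big)+O(\eta^2).
\]
This is a consistent Euler scheme, so $x^{\lfloor(d+1)\tau/\eta\rfloor}\to X(\tau)$ as $\eta\to0$. Fix a sufficiently small $\eta$. Under the additional hypothesis $f$ is a positive multiple of $-\sum_l\log(1-\eta(b_l\cdot x)^2)$, and $x^*$ is its only minimizer.

To realize these $a_i$ and $p_i$ by a convolution, take $N=q$ and $m=2d+2$. For $i<m$ put $U_{q-k,i}=\sigma(n-k)a_{ik}$ and $Y_{qi}=p_i$, and let all other outputs be zero. If $\sigma>0$ is small, the last column of $U$ can be chosen positive and such that all row sums of $U$ equal one. Then $c_k=n-k$, and Algorithm~\ref{algorithm} is the iteration above.

Finally replace the zero outputs by a small $\delta>0$. Each iterate depends continuously on $\delta$. Up to constants the objective becomes $f+\delta\tilde f$, where $\tilde f$ is bounded below on $\Delta$ and finite at strictly positive points. Under the additional hypothesis its minimizers therefore satisfy $f\le f(x^*)+O(\delta)$, and they tend to $x^*$ as $\delta\to0$.
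\end{proof}

The next lemma is a form of the standard characterization of I-projections, see~\cite[Chapter~3]{cs}.

\begin{lemma}\label{lemma:proj}
Let $X^K\in\Delta$ be strictly positive. Suppose that, as $K\to\infty$, $b_l\cdot X^K\to0$ for $l\le d$, and that the distance of $\log X^K+w$ to the span of $\one,b_1,\ldots,b_d$ tends to zero. Then $X^K$ converges to the minimizer of $w\cdot x+E(x)$ on $\{x\in\Delta:b_l\cdot x=0,\ l\le d\}$.
\end{lemma}

\begin{proof}
Pass to a subsequence with limit $x$, which lies in this set. For any $z$ in the set,
\[
w\cdot(z-x)+E(z)-E(x)=\ii(z\|X^K)-\ii(x\|X^K)+(z-x)\cdot(\log X^K+w).
\]
The first term on the right is nonnegative and the other two tend to zero. So $x$ is the minimizer, which is unique by strict convexity.
\end{proof}

\subsection{Interior solutions}

\begin{proposition}\label{prop:sqrt}
For $q\ge17$ there are strictly positive data with $\min_kx_k^\infty\ge1/(5n)$ and $L\ge\sqrt n/100$.
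\end{proposition}

\begin{proof}
We first construct a long polygonal path $z^0,\ldots,z^r$ in $\Delta$, with $r=\lfloor n/8\rfloor$ and $z^0=\one/n$. Given $z^0,\ldots,z^{j-1}$, consider the polytope of all $v\in[-1,1]^n$ that are orthogonal to $\one$, to $z^{j-1}$ and to $\log z^1,\ldots,\log z^{j-1}$, and that vanish wherever $z_k^{j-1}<1/(2n)$. Choose a vertex $v^j$ of this polytope and put
\[
z^j=z^{j-1}+\frac{v^j}{4n^{3/2}}.
\]
All coordinates stay at least $1/(4n)$. By orthogonality $\|z^j-z^0\|_2^2\le j/(16n^2)\le1/(128n)$, so at most $n/32$ coordinates of any $z^j$ are below $1/(2n)$. Each polytope is thus cut out of the cube by at most $1+n/8+n/32\le n/2$ equations. Hence at least $n/2$ coordinates of $v^j$ equal $\pm1$, and
\[
\sum_{j=1}^r\|z^j-z^{j-1}\|_1\ge\frac r{8\sqrt n}\ge\frac{\sqrt n}{96}.
\]

Let $x^*=z^r$ and $b_l=\log z^l-(x^*\cdot\log z^l)\one$ for $1\le l\le r$. By construction $b_l\cdot z^j=0$ for $l\le j$. Since $\log z^j$ lies in the span of $\one$ and $b_j$, the point $z^j$ minimizes $E$ on $\{x\in\Delta:b_l\cdot x=0,\ l\le j\}$. Add vectors $b_{r+1},\ldots,b_d$ so that $b_1,\ldots,b_d$ span the orthogonal complement of $x^*$. Consider the flow of
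\[
G(x)=\tfrac12\sum_lK^{-2l}(b_l\cdot x)^2
\]
at the times $\tau_j=K^{2j+1}$, $1\le j\le r$, and let $K\to\infty$. By \eqref{eq:flow1} with $z=x^*$, we have $b_l\cdot X(\tau_j)\to0$ for $l\le j$. In \eqref{eq:flow2} the terms with $l>j$ are $O(\tau_jK^{-2l})=O(1/K)$. Lemma~\ref{lemma:proj} gives $X(\tau_j)\to z^j$. Fix a large $K$ and apply Lemma~\ref{lemma:sim}.
\end{proof}

\begin{remark}\label{rem:norate}
In this example $x^*\ne x^0$, while the parameters in the proof of Lemma~\ref{lemma:sim} can be chosen to make any given number of initial steps arbitrarily short. So even for fixed $q$ and limits away from the boundary, $\|x^t-x^\infty\|_1$ does not tend to zero uniformly in the data.
\end{remark}

\subsection{Unrestricted solutions}

A \emph{circuit of size $r$} in the variables $\omega,\rho\ge0$ is a list of $r$ gates. Each gate is the minimum of two nonnegative linear combinations of $\omega$, $\rho$ and earlier gates. Its outputs are nonnegative linear combinations of $\omega$, $\rho$ and the gates. They are continuous, concave, nondecreasing and homogeneous of degree one. We need a small circuit with two outputs that increase in turn exponentially often.

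\begin{lemma}\label{lemma:circuit}
Let $l\ge0$ and $M=2^l$. There are a circuit of size $4l+1$, with outputs $\alpha,\beta$ that are positive for $\omega,\rho>0$, and points $0<\rho_1<\cdots<\rho_{2M}$, such that
\[
\big|\alpha(1,\rho_i)-\lceil i/2\rceil\big|<\tfrac18,\qquad\big|\beta(1,\rho_i)-\lfloor i/2\rfloor\big|<\tfrac18\qquad(1\le i\le2M).
\]
\end{lemma}

\begin{proof}
For $l=0$ take $\alpha=\min\{\rho,\omega\}$, $\beta=\rho/9$, $\rho_1=1$ and $\rho_2=9$. Given a circuit for $l$, rescale $\rho$ so that $\rho_{2M}\le1$. For large $K$ add the four gates
\begin{align*}
\omega'&=\min\{\omega+\rho/K,\ K\omega\},&\tilde\alpha&=\min\{\alpha(\omega',\rho'),\ M\omega+\alpha(\omega',\rho')/K\},\\
\rho'&=\min\{\rho,\ \omega+\rho/K^2\},&\tilde\beta&=\min\{\beta(\omega',\rho'),\ M\omega+\beta(\omega',\rho')/K\}.
\end{align*}
The old circuit is used only once, and positivity is preserved. Let $K\to\infty$. At $(\omega,\rho)=(1,\rho_i)$ we have $\omega'\to1$ and $\rho'=\rho_i$, so $\tilde\alpha\to\min\{\alpha(1,\rho_i),M\}$. At $(1,K^3\rho_i)$ we eventually have $\omega'=K$ and $\rho'=1+K\rho_i$. Then $\alpha(\omega',\rho')=K\alpha(1,\rho_i+1/K)\to\infty$, so $\tilde\alpha\to M+\alpha(1,\rho_i)$. The same holds for $\tilde\beta$. For large $K$ the outputs $\tilde\alpha,\tilde\beta$ and the points $\rho_1,\ldots,\rho_{2M},K^3\rho_1,\ldots,K^3\rho_{2M}$ therefore work for $l+1$.
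\end{proof}

\begin{proposition}\label{prop:exp}
For $q\ge17$ there are strictly positive data with $L\ge2^{q/16-7}$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lemma:circuit} with $l=\lfloor(n-10)/8\rfloor\ge1$, and put $\vartheta=M^{-1/2}$.

\emph{Step 1: a zigzag.} For $s,y\in[-1,1]$ write $v=\frac14(1+s,1-s,1+y,1-y)$. Let $\mathcal C$ be the convex set of all pairs $(v,\rho)$ with $\rho\ge0$ and
\begin{equation}\label{eq:corner}
s+\vartheta y\ge\frac34-\frac{\alpha(1,\rho)}{4M},\qquad s-\vartheta y\ge\frac34-\frac{\beta(1,\rho)}{4M}.
\end{equation}
Write $\alpha_i,\beta_i$ for the outputs at $(1,\rho_i)$. For $\rho=\rho_i$ both constraints are tight at the point $v^i$ given by
\[
s_i=\frac34-\frac{\alpha_i+\beta_i}{8M}\ge\frac14,\qquad y_i=\frac{\vartheta(\beta_i-\alpha_i)}8.
\]
The gradient of $E(v)$ with respect to $(s,y)$ is $\frac12(\artanh s,\artanh y)$. Since $|y_i|\le\vartheta s_i$, convexity of $\artanh$ on $[0,1)$ gives $|\artanh y_i|\le\vartheta\artanh s_i$. So the gradient at $v^i$ is a nonnegative combination of $(1,\vartheta)$ and $(1,-\vartheta)$, and $v^i$ minimizes $E$ subject to \eqref{eq:corner} with $\rho=\rho_i$. Furthermore $\alpha_i-\beta_i$ is above $3/4$ for odd $i$ and below $1/4$ for even $i$. Therefore
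\begin{equation}\label{eq:zig}
\|v^{i+1}-v^i\|_1\ge\tfrac12|y_{i+1}-y_i|\ge\vartheta/32.
\end{equation}

The function $\rho\mapsto\min\{E(v):(v,\rho)\in\mathcal C\}$ is finite, convex and nonincreasing on $[0,\infty)$. Let $-\tau_i$ be a subgradient at $\rho_i$. Then $(v^i,\rho_i)$ minimizes $\tau_i\rho+E(v)$ on $\mathcal C$, and by strict convexity of $E$ all minimizers have $v=v^i$. In view of \eqref{eq:zig}, it follows that $\tau_1>\cdots>\tau_{2M}\ge0$.

\emph{Step 2: a section of the simplex.} By monotonicity, \eqref{eq:corner} holds if and only if one can assign real values to the gates, each at most equal to both of its arguments, such that \eqref{eq:corner} holds with the resulting outputs. These are $8l+4$ linear inequalities, and we introduce a nonnegative slack variable for each. The gate values are affine functions of $\rho$ and the slacks, so they can be eliminated.

Collect $\rho$, the slacks and $n-(8l+9)\ge1$ further nonnegative variables in a vector $u\in\rr_+^{n-4}$, and add the equation $\sum_ku_k=R$. We obtain a polytope $\mathcal P$ of points $(v,u)$, which is the intersection of $\rr^n_+$ with an affine subspace. Its projection on $(v,\rho)$ lies in $\mathcal C$, and for large $R$ it contains all $(v^i,\rho_i)$. Hence all minimizers of $\tau_i\rho+E(v)$ on $\mathcal P$ have $v=v^i$.

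For $0<\theta<1$, the image $\mathcal P_\theta$ of $\mathcal P$ under $(v,u)\mapsto x=((1-\theta)v,\theta u/R)$ has the form $\{x\in\Delta:b_1\cdot x=\cdots=b_d\cdot x=0\}$. On it $\rho=w\cdot x$ for some vector $w$. As $\theta\to0$ we have $E(x)\to E(v)$ uniformly on $\mathcal P$. By compactness the minimizer $z^i$ of $\tau_iw\cdot x+E(x)$ on $\mathcal P_\theta$ tends to $(v^i,0)$. Fix a small $\theta$.

\emph{Step 3: the flow.} Consider $G(x)=w\cdot x+\frac K2\sum_j(b_j\cdot x)^2$ with $K\to\infty$, and let $i<2M$, so that $\tau_i>0$. By \eqref{eq:flow1} with $z\in\mathcal P_\theta$, all $b_j\cdot X(\tau_i)$ tend to zero. By \eqref{eq:flow2} and Lemma~\ref{lemma:proj}, $X(\tau_i)\to z^i$. Thus Lemma~\ref{lemma:sim} gives data whose iterates pass, in order, as close as we wish to $(v^{2M-1},0),\ldots,(v^1,0)$. By \eqref{eq:zig} the polygon through these points has length at least $(2M-2)\vartheta/32\ge\sqrt M/32$. So we can achieve $L\ge\sqrt M/64\ge2^{q/16-7}$.
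\end{proof}

The data in Propositions~\ref{prop:sqrt} and~\ref{prop:exp} are strictly positive, so they also satisfy the strict convexity condition of~\cite{fs2018}.

\section{Conclusions}

For a fixed order $q$ and a fixed normalized initial point, the algorithm of~\cite{fs2018} travels a bounded total distance, whatever the number, the length and the values of the observed signals. Apart from the first step, all but $\eta$ of this distance is covered on $O(\log(1/\eta))$ dyadic time scales. From the uniform start the worst case length is $2^{\Theta(q)}$. For limits whose coordinates are at least $1/(5n)$, it lies between constant multiples of $\sqrt q$ and $\sqrt q\log q$. We have not determined the constant in the exponent, which lies between $1/16$ and $1/2$, nor whether the factor $\log q$ and the dependence on the initial point are needed.

\begin{thebibliography}{99}

\bibitem{abgj} X.~Allamigeon, P.~Benchimol, S.~Gaubert and M.~Joswig. Log-barrier interior point methods are not strongly polynomial. \emph{SIAM J. Appl. Algebra Geom.}, 2:140--178, 2018.

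\bibitem{ak} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.}, 74:97--114, 2008.

\bibitem{bp} J.~Bolte and E.~Pauwels. Curiosities and counterexamples in smooth convex optimization. \emph{Math. Program.}, 195:553--603, 2022.

\bibitem{cover} T.~M. Cover. An algorithm for maximizing expected log investment return. \emph{IEEE Trans. Inform. Theory}, 30:369--373, 1984.

\bibitem{cs} I.~Csisz\'ar and P.~C. Shields. \emph{Information Theory and Statistics: A Tutorial}. Now Publishers, 2004.

\bibitem{ct} I.~Csisz\'ar and G.~Tusn\'ady. Information geometry and alternating minimization procedures. \emph{Statist. Decisions}, Suppl.~1:205--237, 1984.

\bibitem{dddl} A.~Daniilidis, G.~David, E.~Durand-Cartagena and A.~Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. \emph{J. Geom. Anal.}, 25:1211--1239, 2015.

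\bibitem{fs2015} L.~Finesso and P.~Spreij. Approximation of nonnegative systems by finite impulse response convolutions. \emph{IEEE Trans. Inform. Theory}, 61:4399--4409, 2015.

\bibitem{fs2018} L.~Finesso and P.~Spreij. Approximation of nonnegative systems by moving averages of fixed order. arXiv:1810.10135, 2018.

\bibitem{got} J.~Gregor, S.~P. Olesen and M.~G. Thomason. On convergence of the EM-ML algorithm for PET reconstruction. Technical report UT-CS-07-605, University of Tennessee, 2007.

\bibitem{gbr} C.~Gupta, S.~Balakrishnan and A.~Ramdas. Path length bounds for gradient descent and flow. arXiv:1908.01089, 2019.

\bibitem{hf} A.~O. Hero and J.~A. Fessler. Convergence in norm for alternating expectation-maximization (EM) type algorithms. \emph{Statist. Sinica}, 5:41--54, 1995.

\bibitem{mp} P.~Manselli and C.~Pucci. Maximum length of steepest descent curves for quasi-convex functions. \emph{Geom. Dedicata}, 38:211--227, 1991.

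\bibitem{vsk} Y.~Vardi, L.~A. Shepp and L.~Kaufman. A statistical model for positron emission tomography. \emph{J. Amer. Statist. Assoc.}, 80:8--20, 1985.

\bibitem{zhao} R.~Zhao. Convergence rate analysis of the multiplicative gradient method for PET-type problems. arXiv:2109.05601, 2021.

\end{thebibliography}

\end{document}
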